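# The Cost of an Inconsistent Reference Utility Function in Multiattribute Robust Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2013) maximizes the worst expected utility over the increasing concave functions in an $L^2(\mu)$ neighborhood of a possibly nonconcave reference, and proves that Monte Carlo sampling of $\mu$ converges. This paper studies how far that result can be carried with $d$ attributes. We assume bounded marginal utilities, a fixed number of scenarios, and a fixed margin of strict feasibility.

If the reference is itself an admissible utility, then $O(\delta^{-2}d\log 2d)$ of its values give the optimal value to accuracy $\delta$. If it is only increasing and Lipschitz, every adaptive randomized method needs $\delta^{-\Omega(d)}$ values in the worst case. This lower bound holds for $d\ge8$, $\delta\le cd^{-16}$, and a measure chosen for the given $\delta$. It is tight up to the constant in the exponent.

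We also find the worst-case rate of the Monte Carlo method over $\beta$-Hölder references. It is $N^{-\min\{1/2,\;2/(d-1),\;(2+\beta)/d\}}$, up to logarithms in borderline cases, and it is attained with the uniform measure and one scenario.

**Key Words:** Robust Optimization, Multiattribute Utility, Nonparametric Perturbation, Query Complexity, Metric Entropy

## 1 Introduction

A utility function is learned from a limited number of answers, and the answers often contradict risk aversion. Preference robust optimization responds by judging each decision under the worst member of a set of utility functions (see e.g. Armbruster and Delage (2015)). Hu (2013) builds this set around an elicited reference. Every member of the set is concave, but the reference need not be. For one attribute, Hu reformulates the model with a discrete measure as a second-order cone program, and proves that sampling a continuous measure converges. No rate is given, and the analysis makes no distinction between concave and nonconcave references. We show that with many attributes this distinction decides whether the model can be evaluated from a moderate number of answers.

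Let $\Theta:=[0,1]^d$ and $L\ge2$. Denote by $\mathfrak U$ the set of concave functions on $\Theta$ with $u(0)=0$, $u(\mathbf 1)=1$, and all slopes in coordinate directions in $[0,L]$. The slope bound replaces the power envelope that Hu uses to obtain equicontinuity.

A *reference* is a continuous function $u_r:\Theta\to[0,1]$ with $u_r(0)=0$ and $u_r(\mathbf 1)=1$. It is *consistent* if $u_r\in\mathfrak U$. For a probability measure $\nu$ on $\Theta$, write $\nu f:=\int f\,d\nu$. Hu's tolerance and symmetry conditions are
$$g_1(u,\nu):=\big(\nu(u-u_r)^2\big)^{1/2}\le\epsilon_1,\qquad g_2(u,\nu):=|\nu(u-u_r)|\le\epsilon_2. \tag{1}$$
Let $\mathcal U_\nu(\epsilon)$ consist of the $u\in\mathfrak U$ satisfying (1). Given a measure $\mu$, the decision problem is
$$\max_{x\in\mathcal X}V_\mu(P_x),\qquad\text{where}\quad V_\nu(P):=\min_{u\in\mathcal U_\nu(\epsilon)}Pu. \tag{2}$$
Here $P_x$ is the lottery produced by decision $x$. It belongs to the set $\mathcal P_K$ of lotteries with at most $K$ outcomes. We put $V_\nu:=1$ if the region is empty, and write $V_\nu(\xi)$ for a sure outcome $\xi$.

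The Monte Carlo method replaces $\mu$ by the empirical measure $\mu_N$ of $N$ independent samples. It uses $N$ values of $u_r$, which we call *assessments*. For $0<\beta\le1$, let $\mathcal R_\beta$ be the set of references with $|u_r(s)-u_r(t)|\le2|s-t|_\infty^\beta$. Under Hu's strict feasibility assumption, with a fixed margin, we prove three results.

1. For a consistent reference, the Monte Carlo error is $O(\sqrt{Kd\log(dL)/N})$ for every $\mu$ (Theorem 4.1).
2. For increasing references in $\mathcal R_1$, the best method needs between $\delta^{-d/480}$ and $\delta^{-2d}$ assessments for accuracy $\delta$, in the worst case over $\mu$ and $u_r$. This holds for $d\ge8$, $\delta\le cd^{-16}$, and margin $1/200$ (Theorem 3.4).
3. Over $\mathcal R_\beta$, the worst-case Monte Carlo error has the exact exponent
$$\kappa:=\min\Big\{\frac12,\ \frac2{d-1},\ \frac{2+\beta}d\Big\} \tag{3}$$
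(Theorems 4.3 and 5.2). For Lipschitz references, the rate $N^{-1/2}$ thus holds up to four attributes, holds up to a logarithm for five, and fails from six on.

Earlier quantitative results for utility sets bound the error of piecewise linear approximation on a grid (Guo et al. (2024), Wu et al. (2023)). For sampling, the entropy bound of Bronshtein (1976) gives the rate $N^{-2/d}$ when $d>4$. Up to logarithms, this is also the worst-case risk of least squares in noisy convex regression (Kur et al. (2020)). The rate given by (3) is strictly faster. It cannot be deduced from Hausdorff convergence of the regions, which is Hu's route (Proposition 5.3).

The closest published query lower bounds that we know concern convexity testing. The exponential bounds of Belovs et al. (2020) and Chen et al. (2024) apply to nonadaptive methods and measure distance by the mass of disagreement. Ours applies to adaptive methods with exact real answers.

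We borrow two ideas. Hiding a correlation in a matrix with uniformly small entries comes from the Forrelation problem (Aaronson and Ambainis (2018)). Restricting an empirical process to a smaller class of optimizers is familiar in optimal transport (Hundrieser et al. (2024)).

Section 2 describes the worst-case utilities. Section 3 proves the lower bound for all methods. Section 4 gives the upper bounds for sampling, and Section 5 constructs the examples that match them.

## 2 Structure of the perturbation region

We write $|\cdot|$ for the Euclidean norm. An affine function is *admissible* if its gradient lies in $[0,L]^d$. Each $u\in\mathfrak U$ has an admissible supporting function at every point, obtained as a limit of tangent functions. Its intercept lies in $[0,1]$. We often use the inequality $g_2\le g_1$. Hu's assumption, with its margin made explicit, is the following.

**(A1).** For a given $\gamma\in(0,1]$, some $\bar u\in\mathfrak U$ satisfies $g_i(\bar u,\mu)\le\epsilon_i-\gamma$ for $i=1,2$.

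Let $\Phi$ be the set of functions $\phi(z)=\lambda z^2+\alpha z$ with $0\le\lambda\le1$ and $|\alpha|\le1$. Put $\phi[u]:=\phi(u-u_r)$. A class $\mathcal F$ of functions on $\Theta$ is *sufficient* if, for all $\phi\in\Phi$, $u\in\mathfrak U$ and $P\in\mathcal P_K$, there is $\hat u\in\mathfrak U$ with
$$P\hat u\le Pu,\qquad \phi[\hat u]\le\phi[u]\ \text{ on }\Theta,\qquad \phi[\hat u]\in\mathcal F. \tag{4}$$
For a consistent reference, we require (4) only when $\alpha\le0$.

**Lemma 2.1** *Suppose that (A1) holds and $\mathcal F$ is sufficient. If $|(\nu-\mu)(\bar u-u_r)^i|\le\gamma^2/2$ for $i=1,2$, then*
$$\sup_{P\in\mathcal P_K}|V_\nu(P)-V_\mu(P)|\le2\gamma^{-2}\sup_{f\in\mathcal F}|(\nu-\mu)f|.$$

**Proof:** Write (1) as the three convex constraints $\nu(u-u_r)^2\le\epsilon_1^2$ and $\pm\nu(u-u_r)\le\epsilon_2$.

For a consistent reference, the constraint with the plus sign can be dropped without changing the value. Indeed, suppose that $u$ violates only that constraint. For $c\in[0,1]$, the function $\min\{u,u_r+c\}$ belongs to $\mathfrak U$, lies below $u$, and is pointwise at least as close to $u_r$. By continuity, its mean deviation from $u_r$ equals $\epsilon_2$ for some $c$.

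Let $(\nu_1,\nu_2)$ be either ordering of $\mu$ and $\nu$. Under both measures, $\bar u$ satisfies every constraint with slack at least $\gamma^2/2$. Hence the problem for $\nu_1$ has Lagrange multipliers. Their sum is at most $\Lambda:=2\gamma^{-2}$, because $0\le Pu\le1$. They define $\phi\in\Phi$, with $\alpha\le0$ in the consistent case, and a constant $b$ such that
$$V_{\nu_1}(P)=\min_{u\in\mathfrak U}\{Pu+\Lambda\nu_1\phi[u]-b\},$$
and such that $\Lambda\nu_2\phi[u]\le b$ on $\mathcal U_{\nu_2}(\epsilon)$. Take $u$ optimal for $\nu_2$, and $\hat u$ as in (4). Then
$$V_{\nu_1}(P)\le P\hat u+\Lambda\nu_1\phi[\hat u]-b\le V_{\nu_2}(P)+\Lambda(\nu_1-\nu_2)\phi[\hat u].\qquad\square$$

We next construct a sufficient class for $u_r\in\mathcal R_\beta$. To avoid boundary effects, let $\Theta':=[-1,2]^d$. Define $\mathfrak U'$ on $\Theta'$ by the same conditions as $\mathfrak U$, and extend $u_r$ by coordinatewise projection onto $\Theta$. Let $\mathcal M$ be the set of minima of $K+2$ admissible affine functions with intercepts in $[0,1]$. Put $H:=2dL+4$.

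We call $(\phi,u,M)\in\Phi\times\mathfrak U'\times\mathcal M$ *reduced* if $u\le M$ and the following holds for $\psi:=\phi'(u-u_r)$:

> If $t\in\Theta$, $0<r\le1/2$, $|\psi(t)|>Hr^\beta$ and $u(t)<M(t)$, then $u$ is affine on a segment $[t,t']$ with $|t'-t|_\infty=r$.

**Theorem 2.2** *If $u_r\in\mathcal R_\beta$, the restrictions to $\Theta$ of the functions $\phi[u]$ given by reduced triples form a sufficient class.*

**Proof:** Fix $\phi$, $u$ and $P$. Let $M$ be the minimum of admissible supporting functions of $u$ at $0$, at $\mathbf 1$, and at the outcomes of $P$. Extend $u$ to $\Theta'$ as the minimum of all its admissible supporting functions. The set
$$\mathcal D:=\{v\in\mathfrak U':\ v\le M\text{ and }\phi[v]\le\phi[u]\text{ on }\Theta'\}$$
contains $u$ and is compact in the uniform norm. Let $\hat u$ minimize $\int_{\Theta'}\phi[v]\,dt$ over $\mathcal D$. Since $P\hat u\le PM=Pu$, it remains to show that $(\phi,\hat u,M)$ is reduced.

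Suppose that the condition fails at $t$ and $r$. Then $t\notin\{0,\mathbf 1\}$, since $\hat u=M$ at those points. Let $B:=\{s:|s-t|_\infty<r\}$. On $B$ we have $|\psi(s)-\psi(t)|\le Hr^\beta$. Thus $\psi$ has constant sign on $B$ and is bounded away from zero there.

If $\psi<0$ on $B$, let $v$ be the minimum of $M$ and of all admissible functions supporting $\hat u$ at a point of $\Theta'\setminus B$. Then $v\in\mathfrak U'$, $\hat u\le v\le M$, and $v=\hat u$ outside $B$. The supporting functions form a compact family. If $v(t)=\hat u(t)$, one of them would touch $\hat u$ both at $t$ and outside $B$, which gives the excluded segment. Hence $v(t)>\hat u(t)$.

If $\psi>0$ on $B$, let $v$ be the concave envelope of the restriction of $\hat u$ to the compact set $Z:=(\Theta'\setminus B)\cup\{0,\mathbf 1\}$. Then $v\le\hat u$, with equality on $Z$. On each coordinate line across $\Theta'$, $v$ is concave and agrees with $\hat u$ near both ends. Its slopes therefore lie in $[0,L]$, so $v\in\mathfrak U'$.

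By Carathéodory's theorem, $v(t)=\sum\theta_i\hat u(z_i)$ for a convex combination $t=\sum\theta_iz_i$ with $z_i\in Z$ and $\theta_i>0$. Some $z_i$ lies outside $B$, because $B$ contains at most one of $0,\mathbf 1$, and $t$ is neither. If $v(t)=\hat u(t)$, a supporting function of $\hat u$ at $t$ would touch at every $z_i$, again giving the excluded segment. Hence $v(t)<\hat u(t)$.

In both cases $w:=v-\hat u$ vanishes outside $B$, $w\psi\le0$, and $w(t)\ne0$. For small $\tau>0$,
$$\phi[\hat u+\tau w]-\phi[\hat u]=\tau w\psi+\lambda\tau^2w^2\le0,$$
with strict inequality near $t$. So $\hat u+\tau w$ lies in $\mathcal D$ and has a smaller integral, a contradiction. $\square$

## 3 Lower bound with a discrete measure μ

A *method* knows $\mu$, $\epsilon$ and the lottery. It may request exact values of $u_r$ at any points, adaptively and at random, and its computing power is unlimited. We encode a least squares problem on a discrete torus in model (2), and show that its value cannot be found from a few coordinates of its data.

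Let $d\ge8$ and $m:=2\lfloor d/4\rfloor$. Let $k\ge k_0$ be even, where $k_0$ is a sufficiently large absolute constant. In the torus $\mathbb Z_k^m$, two vertices are neighbors if they differ by $\pm1$ in one coordinate. Let $X$ and $Y$ be the vertices with even and odd coordinate sum. Each set has $n:=k^m/2$ elements.

For $a\in\mathbb Z_k^m$, let $t_a\in\Theta$ have $j$th pair of coordinates
$$\big(\tfrac12+\tfrac14\cos(2\pi a_j/k),\ \tfrac12+\tfrac14\sin(2\pi a_j/k)\big),\qquad j=1,\dots,m,$$
and remaining coordinates $1/2$. Neighbors are at distance $h:=\frac12\sin(\pi/k)\in[1/k,2/k]$. Other distinct vertices are at distance at least $\sqrt2h$.

For $b\in Y$, let $y_b$ be the average of $t_a$ over the $2m$ neighbors of $b$. Then $|y_b-t_b|=2h^2/\sqrt m\le h^2$. Let $A:\mathbb R^X\to\mathbb R^Y$ be the doubly stochastic matrix that averages over neighbors. For a function $v$, we write $Av$ for $A$ applied to $(v(t_a))_{a\in X}$.

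Let $\xi$ be a vertex of $\Theta$ with $\lfloor d/2\rfloor$ coordinates equal to one. Put
$$T:=k/8,\qquad\rho:=(mT)^{-2},\qquad\sigma:=\frac{h^2}{100d},\qquad\epsilon_1=\epsilon_2:=\frac1{100}.$$
The measure $\mu$ gives mass $\frac12$ to $\xi$, mass $\frac{\rho}{2(1+\rho)n}$ to each $t_a$ with $a\in X$, and mass $\frac1{2(1+\rho)n}$ to each $y_b$.

Our references are perturbations of $u_0(t):=\frac1d\sum_j(\frac32t_j-\frac12t_j^2)$. Its partial derivatives lie in $[\frac1{2d},\frac3{2d}]$, and its tangent function at $c$ is $\tau_c(t)=u_0(t)+|t-c|^2/(2d)$. For $w\in\mathbb R^Y$, define
$$u_w(t):=u_0(t)+\sum_{b\in Y}\big((Au_0)_b+w_b-u_0(y_b)\big)\Big(1-\frac{2|t-y_b|}h\Big)_+ .$$
The bumps have disjoint supports, which avoid the points $t_a$, $a\in X$, and the boundary of $\Theta$. Hence one assessment reveals at most one coordinate of $w$.

We have $0\le u_0(y_b)-(Au_0)_b\le h^2/(2d)$. If $|w|_\infty\le\sigma$, each bump therefore has slope at most $2h/d\le1/(2d)$. In that case $u_w$ is increasing and belongs to $\mathcal R_1$.

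Three lemmas precede the theorem.

**Lemma 3.1** *Let $p\in\mathbb R^X$ with $|p|_\infty\le\sigma$, and let $0\le s\le1/50$. There is $v\in\mathfrak U$ with*
$$v(t_a)=u_0(t_a)+p_a\ \ (a\in X),\qquad v(y_b)=(Av)_b\ \ (b\in Y),\qquad v(\xi)=u_0(\xi)-s.$$

**Proof:** Fix $b\in Y$. In the $j$th coordinate plane, take orthonormal coordinates $(x_j,x_j')$ centered at $t_b$, along the inward normal and the tangent of the circle. The point at angle $\theta$ from $t_b$ has coordinates $\frac14(1-\cos\theta,\sin\theta)$. Let $\theta_1:=2\pi/k$, and let $p_j^\pm$ be the values of $p$ at the two neighbors in this plane. The affine function
$$\pi_b:=\sum_{j=1}^m\Big(\frac{2(p_j^++p_j^-)x_j}{1-\cos\theta_1}+\frac{2(p_j^+-p_j^-)x_j'}{\sin\theta_1}\Big)$$
equals $p_a$ at each neighbor $t_a$. Since $\sin\theta_1\ge1-\cos\theta_1=8h^2$, its partial derivatives are at most $\sigma/h^2=1/(100d)$ in absolute value.

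For multiples $\theta$ of $\theta_1$, we have $|\sin\theta|/\sin\theta_1\le(1-\cos\theta)/(1-\cos\theta_1)$. It follows that, for every $a\in X$,
$$|\pi_b(t_a)|\le\frac{2\sigma|t_a-t_b|^2}{h^2}=\frac{|t_a-t_b|^2}{50d}.$$

The function $\ell_b:=\tau_{t_b}-h^2/(2d)+\pi_b$ is admissible, and
$$\ell_b(t)-u_0(t)=\frac{|t-t_b|^2-h^2}{2d}+\pi_b(t).$$
This difference equals $p_a$ at the neighbors. At the other points $t_a$, $a\in X$, it is at least $|t_a-t_b|^2(\frac1{4d}-\frac1{50d})\ge\sigma$.

The points $0,\mathbf 1,\xi$ have squared distance at least $d/16$ from each other and from all points of the embedded torus. So at these three points, $\ell_b-u_0\ge\frac1{32}-\frac{h^2}{2d}-\frac1{100}\ge0$. For the same reason, each of $\tau_0$, $\tau_{\mathbf 1}$, $\tau_\xi-s$ exceeds $u_0$ by at least $\frac1{32}-\frac1{50}\ge\sigma$ at the other two points and at every $t_a$.

Thus $v:=\min\{\tau_0,\tau_{\mathbf 1},\tau_\xi-s,\min_b\ell_b\}$ lies in $\mathfrak U$ and has the required values at $\xi$ and at the $t_a$. Finally, $v(y_b)\le\ell_b(y_b)=(Av)_b$, and concavity gives the reverse inequality. $\square$

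Define
$$R:=\rho(\rho I+AA^\top)^{-1},\qquad p^w:=\rho^{-1}A^\top Rw,\qquad D(w):=\frac{w^\top Rw}{(1+\rho)n}.$$
We call $w$ *regular* if $|w|_\infty\le\sigma$, $|p^w|_\infty\le\sigma$, and $Rw\le0$ coordinatewise.

**Lemma 3.2** *If $w$ is regular and $u_r=u_w$, then (A1) holds with $\gamma=1/200$, and*
$$V_\mu(\xi)=u_0(\xi)-\sqrt{2\epsilon_1^2-D(w)}. \tag{5}$$

**Proof:** For $v\in\mathfrak U$, put $p_a:=v(t_a)-u_0(t_a)$, $s:=u_0(\xi)-v(\xi)$, and $x_b:=v(y_b)-(Av)_b$. Concavity gives $x\ge0$, and
$$2g_1(v,\mu)^2=s^2+\frac{\rho|p|^2+|Ap+x-w|^2}{(1+\rho)n}.$$
The numerator is convex in $(p,x)$. We have $Ap^w-w=-Rw$. So at $(p^w,0)$ its gradient is zero in $p$ and equals $-2Rw\ge0$ in $x$. This point therefore minimizes the numerator over $x\ge0$, and the minimum is $w^\top Rw$.

Every feasible $v$ thus has $s^2\le2\epsilon_1^2-D(w)$. Lemma 3.1 attains equality with $s\ge0$, since $\sqrt2\epsilon_1<1/50$ and $D(w)\le\sigma^2$. Taking $s=0$ instead gives $g_2\le g_1\le\sigma$, which proves (A1). $\square$

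**Lemma 3.3** *There is a symmetric matrix $E$ on $\mathbb R^Y$, of operator norm at most one, such that*
$$\max_{b,b'}|E_{bb'}|\le k^{-m/4},\qquad\frac{\operatorname{tr}(RE)}n\ge\frac1{k\sqrt m}.$$

**Proof:** Let $S$ be half the adjacency matrix of the torus. Even functions of $S$ preserve $\mathbb R^Y$, and $R$ is the restriction of $(I+T^2S^2)^{-1}$. Let $E$ be the restriction of $\cos(TS)$.

The matrix $e^{iTS}$ is the $m$th tensor power of the corresponding matrix for one cycle. By the Jacobi–Anger expansion, the entries for one cycle are $\sum_{l\equiv a\ (\mathrm{mod}\ k)}i^lJ_l(T)$, where $J_l$ is the Bessel function. We use the bounds $|J_l(T)|\le0.79\,T^{-1/3}$ (Landau (2000)) and $|J_l(T)|\le(T/2)^{|l|}/|l|!$, valid for all integers $l$. The second is at most $2^{-|l|}$ when $|l|\ge k/2$. A residue class contains at most one $l$ with $|l|<k/2$. Each entry for one cycle therefore has modulus at most $2k^{-1/3}+4\cdot2^{-k/2}\le k^{-1/4}$. This proves the first claim.

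Next, $k^{-m}\operatorname{tr}e^{isS}=\chi(s)^m$, where
$$\chi(s):=\frac1k\sum_{a\in\mathbb Z_k}\cos\big(s\cos(2\pi a/k)\big)\ge1-\frac{s^2}4.$$
The sine terms cancel because $k$ is even. Functions of $S$ have constant diagonal, and $(1+T^2x^2)^{-1}=\frac1{2T}\int e^{-|s|/T}e^{isx}ds$. Hence
$$\frac{\operatorname{tr}(RE)}n=\frac1{2T}\int_{\mathbb R}e^{-|s|/T}\chi(s-T)^m\,ds.$$
The integrand is nonnegative because $m$ is even. On $[T-m^{-1/2},T]$ it is at least $3/(4e)$. The right side is therefore at least $3/(ek\sqrt m)$. $\square$

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$, $0<\delta\le cd^{-16}$, and $\epsilon_1=\epsilon_2=1/100$. Consider the increasing references in $\mathcal R_1$ that satisfy (A1) with $\gamma=1/200$.*

*(i) For some discrete $\mu$ and some sure outcome $\xi$, every method that finds $V_\mu(\xi)$ within $\delta$, with probability at least $2/3$ for each such reference, needs more than $\delta^{-d/480}$ assessments in the worst case.*

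*(ii) For every $\mu$, at most $\delta^{-2d}$ assessments determine $V_\mu(P)$ within $\delta$ for all lotteries $P$.*

**Proof:** For (i), we construct two laws for $w$ under which the values differ, and then show that the assessments have nearly the same law.

Let $z$ be centered Gaussian with covariance $I\pm E/2$. Put
$$B:=\sqrt{6\log n},\qquad\eta:=\frac{\rho\sigma}{3B},\qquad w:=\eta\,(z-2B\rho^{-1}\mathbf 1).$$
All coordinates of $z$, $Rz$ and $A^\top Rz$ have variance at most $3/2$. With probability at least $1-6/n$, they are all at most $B$ in absolute value. Since $R\mathbf 1=\frac\rho{1+\rho}\mathbf 1$ and $\rho\le1$, the vector $w$ is then regular.

Up to an additive constant common to the two laws,
$$\frac{(1+\rho)D(w)}{\eta^2}=\frac{z^\top Rz}n-\frac{4B}{1+\rho}\cdot\frac{\mathbf 1^\top z}n.$$
By Lemma 3.3, the mean under the plus law exceeds the mean under the minus law by at least $\theta:=1/(k\sqrt m)$. Each variance is at most $(5+24B^2)/n$. By Chebyshev's inequality, a deviation of $\theta/4$ has probability $O(m^2k^{2-m}\log k)$. This is small uniformly in $m\ge4$ once $k_0$ is large.

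The right side of (5) has derivative at least one in $D$. So there is $V_0\in[0,1]$ such that, under each law and with probability at least $0.98$, $w$ is regular and
$$\pm\big(V_\mu(\xi)-V_0\big)\ge\frac{\eta^2\theta}8>d^{-8}k^{-10}. \tag{6}$$
The last inequality uses $\rho\ge(dk)^{-2}$, $\sigma\ge1/(100dk^2)$, $B^2\le6d\log k$, and $k\ge k_0$. If $\delta\le d^{-8}k^{-10}$, a successful method therefore identifies the sign with probability above $0.65$ under each law.

Suppose that the method uses at most $N\le k^{m/8}/10$ assessments. We run it on every $w$, stopping it after $N$ assessments if necessary. Fix its internal randomness. We may assume that it reads exactly $N$ distinct coordinates of $z$. Let $Q_\pm$ be the laws of the answer vector $\zeta\in\mathbb R^N$, and let $Q_0$ be the standard Gaussian law.

The answers determine the list $J=J(\zeta)$ of coordinates read. Multiplying the successive conditional densities shows that the density of $Q_\pm$ at $\zeta$ is the centered Gaussian density with covariance $I\pm E_{JJ}/2$. Put $\omega:=k^{-m/4}$. The eigenvalues of this covariance are within $N\omega/2\le1/2$ of one. Hence
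$$\Big|\log\frac{dQ_0}{dQ_\pm}(\zeta)\Big|\le\frac{N\omega}2\,(N+|\zeta|^2).$$
Thus $\mathrm{KL}(Q_0\|Q_\pm)\le N^2\omega\le1/100$. By Pinsker's inequality, $Q_+$ and $Q_-$ are within $0.15$ in total variation. This holds for every choice of internal randomness, whereas identifying the sign requires distance at least $0.3$. Therefore $N>k^{m/8}/10$.

Now take the largest even $k$ with $\delta\le d^{-8}k^{-10}$. For small $c$, we have $k\ge\max\{k_0,100\,\delta^{-1/20}\}$. Since $m\ge\max\{4,d/3\}$, we obtain $N>\delta^{-d/480}$.

For (ii), divide $\Theta$ into $\lceil1/(\gamma\delta)\rceil^d\le\delta^{-2d}$ equal cubes and assess their centers. The resulting step function is within $\gamma\delta$ of $u_r$. Its perturbation region lies between the true regions with tolerances $\epsilon_i-\gamma\delta$ and $\epsilon_i+\gamma\delta$. The true value with tolerances $\epsilon_i+s$ is a convex nonincreasing function of $s\ge-\gamma$ with values in $[0,1]$. At $s=\pm\gamma\delta$, it is therefore within $\delta$ of $V_\mu(P)$. $\square$

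**Remark 3.5**

1. The lower bound also applies to decisions. The lottery giving $\mathbf 1$ with probability $V_0$, and $0$ otherwise, has value $V_0$ for every utility. By (6), a $\delta$-optimal choice between this lottery and $\xi$ reveals the sign.
2. The measure can be made absolutely continuous by spreading each atom over a small neighborhood. The functions $\phi[u]$ are uniformly Lipschitz, so Lemma 2.1 shows that the gap exceeding $d^{-8}k^{-10}$ in (6) persists. So does (A1).
3. The hard measure depends on $\delta$. We do not determine the best constant in the exponent.

## 4 Sampling a general measure μ

Let $\Delta_N:=\sup_{P\in\mathcal P_K}|V_{\mu_N}(P)-V_\mu(P)|$. The sampled version of (2) has optimal value within $\Delta_N$ of the true one, and its solutions are $2\Delta_N$-optimal.

We use two classical results. Let $\mathcal H(\delta)$ denote the logarithm of the $\delta$-covering number of a class in the uniform norm.

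* Concave functions on a $q$-dimensional cube, with fixed bounds on their size and Lipschitz constant, satisfy $\mathcal H(\delta)\le C\delta^{-q/2}$ (Bronshtein (1976)).
* If the functions in $\mathcal F$ are bounded by 2, Dudley's entropy bound (see Wainwright (2019), Chapter 5) gives, with an absolute constant $C$,
$$\mathbb E\sup_{f\in\mathcal F}|(\mu_N-\mu)f|\le C\inf_{0\le a\le2}\Big\{a+\frac1{\sqrt N}\int_a^2\sqrt{1+\mathcal H(\delta)}\,d\delta\Big\}. \tag{7}$$

By Markov's inequality, the hypothesis of Lemma 2.1 fails for $\nu=\mu_N$ with probability at most $4\gamma^{-2}N^{-1/2}$. Since $\Delta_N\le1$, every sufficient class satisfies
$$\mathbb E\Delta_N\le2\gamma^{-2}\,\mathbb E\sup_{f\in\mathcal F}|(\mu_N-\mu)f|+4\gamma^{-2}N^{-1/2}. \tag{8}$$

**Theorem 4.1** *If $u_r$ is consistent and (A1) holds, then, with an absolute constant $C$,*
$$\mathbb E\Delta_N\le C\gamma^{-2}\sqrt{\frac{Kd\log(dL)}N}.$$

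**Proof:** Fix $u$, $P$, and $\phi$ with $\alpha\le0$. Let $c$ minimize $\phi$ on $[0,1]$. Then $\phi$ is nonincreasing on $[-1,c]$ and nondecreasing on $[c,1]$. Take $M\ge u$ as in the proof of Theorem 2.2, and put $\hat u:=\min\{u_r+c,M\}$.

Since $u_r\in\mathfrak U$, we have $\hat u\in\mathfrak U$. Also $P\hat u\le PM=Pu$. At each point, $\hat u$ lies between $u$ and $u_r+c$, so $\phi[\hat u]\le\phi[u]$. The functions $\phi(\min\{c,M-u_r\})$ therefore form a sufficient class.

Rounding the $(K+2)(d+1)+3$ parameters of this class gives $\mathcal H(\delta)\le CKd\log(CdL/\delta)$. Now apply (7) and (8). $\square$

For an inconsistent reference we use Theorem 2.2. Where the loss is sensitive to $u$, a reduced function either equals $M$ or is affine on a long segment. In the second case, its value is controlled by its values on a few hyperplanes, and this removes one dimension from the entropy. Put
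$$s_*:=\max\Big\{\frac{d-1}2,\ \frac d{2+\beta}\Big\},$$
so that $\kappa=\min\{1/2,1/s_*\}$. From now on, constants may depend on $d,L,K,\beta$.

**Lemma 4.2** *Let $d\ge2$ and $u_r\in\mathcal R_\beta$. For $0<\delta\le1$, the class in Theorem 2.2 satisfies $\mathcal H(\delta)\le C\delta^{-s_*}$, with an additional factor $\log(2/\delta)$ if $\beta(d-1)=2$.*

**Proof:** Put $h_j:=2^{-j}$ and $\eta_j:=\delta h_j^{-\beta}$. Let $J$ be the least integer $J\ge2$ with $h_J^{2+\beta}\le\delta$. Then $h_J^2\le\eta_J\le64h_J^2$. Let $\Sigma_j$ be the set of points of $\Theta'$ having some coordinate in $h_j\mathbb Z$. It is a union of $O(h_j^{-1})$ cubes of dimension $d-1$.

Partition the reduced triples so that any two triples $(\phi,u,M)$ and $(\tilde\phi,\tilde u,\tilde M)$ in one cell satisfy the following conditions:

* the coefficients of $\phi$ and $\tilde\phi$ differ by at most $\delta$, and $|M-\tilde M|\le\delta$ on $\Theta$;
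* $|u-\tilde u|\le\eta_J$ on $\Theta'$;
* $|u-\tilde u|\le\eta_j$ on $\Sigma_j$, for $2\le j\le J$.

By Bronshtein's bound in dimensions $d$ and $d-1$, this can be done with the logarithm of the number of cells at most
$$C\Big(\log\frac2\delta+\eta_J^{-d/2}+\sum_{j=2}^Jh_j^{-1}\eta_j^{-(d-1)/2}\Big).$$
The sum is geometric, with ratio one exactly when $\beta(d-1)=2$. Its first term is $O(\delta^{-(d-1)/2})$. Its last term and $\eta_J^{-d/2}$ are both at most $h_J^{-d}=O(\delta^{-d/(2+\beta)})$. The count thus has the claimed order.

It remains to show that each cell has diameter $O(\delta)$. Fix $t\in\Theta$ and two triples in a cell. By symmetry, assume that $x:=\tilde u(t)-u(t)\ge0$. Let $\psi$ belong to the first triple. Then
$$|\tilde\phi[\tilde u](t)-\phi[u](t)|\le2\delta+|\psi(t)|\,x+x^2.$$
We have $x^2\le\eta_J^2\le Ch_J^4\le C\delta$. If $|\psi(t)|\le H(2h_J)^\beta$, then $|\psi(t)|x\le2H\delta$. If $u(t)=M(t)$, then $x\le\tilde M(t)-M(t)\le\delta$, and $|\psi(t)|\le3$.

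In the remaining case, let $j\in[2,J]$ be the least index with $|\psi(t)|>H(2h_j)^\beta$. Since $|\psi(t)|\le3<H/2$, we have $j\ge3$, and minimality gives $|\psi(t)|\le4Hh_j^\beta$. The function $u$ is affine on a segment from $t$ along which one coordinate changes by $2h_j$. This segment contains points $a,a'\in\Sigma_j$ with $a=(1-\theta)t+\theta a'$ and $0\le\theta\le1/2$. Since $\tilde u-u$ is concave on the segment,
$$\eta_j\ge(\tilde u-u)(a)\ge(1-\theta)x-\theta\eta_j.$$
Hence $x\le3\eta_j$, and $|\psi(t)|x\le12H\delta$. $\square$

**Theorem 4.3** *If $u_r\in\mathcal R_\beta$ and (A1) holds, then for $N\ge2$,*
$$\mathbb E\Delta_N\le C\gamma^{-2}N^{-\kappa},$$
*except that a factor $(\log N)^{3/2}$ is added if $s_*=2$, or if $s_*>2$ and $\beta(d-1)=2$. The constant depends only on $d,L,K,\beta$.*

**Proof:** For $d\ge2$, insert Lemma 4.2 in (7). Take $a=0$ if $s_*<2$, and $a=N^{-1/s_*}$ otherwise. Then use (8). For $d=1$, Bronshtein's bound gives $\mathcal H(\delta)\le C\delta^{-1/2}$ for the class of all $\phi[u]$, and we take $a=0$. $\square$

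## 5 Case Study: A Sure Outcome under the Uniform Measure

We now show that the exponent (3) cannot be improved. In this section $\mu$ is uniform on $\Theta$, and $\bar t$ is the average of the coordinates of $t$.

Choose a $C^\infty$ function $g$ with $g(0)=0$, $g(1)=1$ and $-1\le g''\le0$, such that $g''=0$ on $[0,\frac14]$ and $g''=-1$ on $[\frac12,1]$. Then $\frac12\le g'\le\frac32$ and $g'(0)>1$. Put $u_1(t):=\frac1d\sum_jg(t_j)$. Let $q$ be a smooth probability density with compact support in $(0,\frac14)^d$, and let the sure outcome $\xi$ be its mean.

Each example consists of a function $u^*\in\mathfrak U$ equal to $u_1$ on $[0,\frac14]^d$, and a continuous function $r_1$ supported in $\{\bar t\ge\frac12\}$, such that
$$\mu(r_1v)\ge0\ \text{ for all continuous concave }v,\qquad\mu(r_1u^*)=0. \tag{9}$$
For a small constant $a\in(0,1]$, we set
$$r:=a(r_1-q),\qquad u_r:=u^*-r,\qquad\epsilon_1=\epsilon_2:=(\mu r^2)^{1/2}.$$
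We perturb $u^*$ by cutting off disjoint caps, as in the classical lower bounds for the entropy of convex functions.

**Lemma 5.1** *Suppose that $u_r$ above is a reference. Then (A1) holds with $\gamma=a^2\bar\xi^2/8$. Put $c_0:=(g'(0)-1)\bar\xi>0$ and $W_N:=(V_\mu(\xi)-V_{\mu_N}(\xi))_+$.*

*(i) We have $W_N\ge c_0(\mu r^2-\mu_Nr^2)_+$.*

*(ii) Let $\ell_j$ be finitely many admissible affine functions, and put $p_j:=(u^*-\ell_j)_+$. Suppose that $p_j\le\eta$, and that the sets $\{p_j>0\}$ are disjoint, avoid $0$ and $\mathbf 1$, and have measure at most $1/N$. Then*
$$\mathbb EW_N\ge c_0\Big(\frac23\sum_j\mu(r_+p_j)-\eta^2\Big).$$

**Proof:** If $v\in\mathcal U_\mu(\epsilon)$, expanding $\mu(v-u^*+r)^2\le\mu r^2$ gives $\mu(r(v-u^*))\le0$. By (9), $\mu(qv)\ge\mu(qu^*)=u^*(\xi)$. Jensen's inequality gives $v(\xi)\ge\mu(qv)$. Since $u^*$ is feasible, $V_\mu(\xi)=u^*(\xi)$.

For (A1), take $v_0(t):=\min\{1,2\bar t\}$ and $\tau:=a\bar\xi/2$. By (9), $\mu r_1=0$, so $\mu(r_1v_0)=0$. Hence $\mu(r(v_0-u^*))\le-\tau$. The function $u^*+\tau(v_0-u^*)$ therefore has $g_1^2\le\epsilon_1^2-\tau^2$. This gives the stated margin, because $\epsilon_1\le1$.

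Now let $v\in\mathfrak U$ with $v\le u^*$, and put $x:=\epsilon_1^2-\mu_N(v-u_r)^2\le1$. If $x>0$, convexity shows that $(1-x)v+x\bar t$ belongs to $\mathcal U_{\mu_N}(\epsilon)$. Its value at $\xi$ is at most $u^*(\xi)-c_0x$. Thus $W_N\ge c_0x_+$. The choice $v=u^*$ proves (i).

For (ii), let $v$ be the minimum of $u^*$ and of those $\ell_j$ with $\mu_N(rp_j)>0$. By disjointness,
$$x\ge\mu r^2-\mu_Nr^2+2\sum_j\big(\mu_N(rp_j)\big)_+-\eta^2.$$
Restricting to the event that exactly one sample lies in $\{p_j>0\}$, we obtain
$$\mathbb E\big(\mu_N(rp_j)\big)_+\ge(1-1/N)^{N-1}\mu(r_+p_j)\ge\tfrac13\mu(r_+p_j).$$
Taking expectations proves (ii). $\square$

**Theorem 5.2** *Let $d\ge1$ and $0<\beta\le1$, and let $\mu$ be uniform. There are $c,\gamma>0$ such that, for every large $N$, some $u_r\in\mathcal R_\beta$ and some $\epsilon$ satisfy (A1) and*
$$\mathbb E\big(V_\mu(\xi)-V_{\mu_N}(\xi)\big)_+\ge cN^{-\kappa}.$$
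*For $\beta=1$, one increasing $C^\infty$ reference and one $\epsilon$ serve for all large $N$.*

**Proof:** We give an example for each term in (3). In each, $u^*$ has slopes in $[\frac1{2d},\frac3{2d}]$. The function $r_1-q$ is supported in a fixed compact subset of the interior of $\Theta$, and its $\beta$-Hölder norm is bounded independently of $N$. So a fixed small $a$ gives $u_r\in\mathcal R_\beta$. In the first two examples, $u_r$ is also smooth, increasing, and independent of $N$. These two suffice when $\beta=1$.

*The exponent $1/2$.* Take $u^*=u_1$ and $r_1=0$. Since $r^2$ is not constant, Lemma 5.1(i) and the central limit theorem give $\mathbb EW_N\ge cN^{-1/2}$.

*The exponent $2/(d-1)$.* This term matters only for $d\ge6$. Write $t=(y,t_d)$. Take $u^*=u_1$ and $r_1(t):=-\chi(y)G''(t_d)$. Here $\chi\ge0$ is smooth, supported in $(0.7,0.8)^{d-1}$, and equal to one on $Q:=[0.72,0.78]^{d-1}$. The function $G\ge0$ is smooth, nonzero, and supported in $(0,\frac14)$. Condition (9) holds because a concave function has nonpositive second derivative in $t_d$ in the sense of distributions, and $u_1$ is affine in $t_d$ on $[0,\frac14]$.

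Put $h:=N^{-1/(d-1)}/100$ and $\eta:=h^2/(2d)$. Choose at least $ch^{-(d-1)}$ disjoint balls of radius $h$ in $Q$, with centers $y_j$. Let $\ell_j$ be the tangent function of $u_1$ at $(y_j,\frac18)$, lowered by $\eta$. Then
$$p_j(t)\le\frac{(h^2-|y-y_j|^2)_+}{2d},$$
with equality for $t_d\le\frac14$. The hypotheses of Lemma 5.1(ii) hold, and $\sum_j\mu(r_+p_j)\ge ch^2$. Hence $\mathbb EW_N\ge ch^2-Ch^4$.

*The exponent $(2+\beta)/d$.* Put $h:=N^{-1/d}/100$ and $\eta:=h^2/(2d)$. Choose at least $ch^{-d}$ disjoint balls of radius $2h$ in $[0.7,0.8]^d$, with centers $z_j$. Let $\tau_j$ be the tangent function of $u_1$ at $z_j$. Let $G\ge0$ be smooth, nonzero, and supported in the unit ball of $\mathbb R^d$. Define
$$u^*:=\min\big\{u_1,\ \min_j(\tau_j-\eta)\big\},\qquad r_1(t):=-h^\beta\sum_j(\partial_d^2G)\Big(\frac{t-z_j}h\Big).$$
The function $u^*$ is affine on the ball of radius $h$ about each $z_j$, so (9) holds.

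Take $\ell_j:=\tau_j-2\eta$. Then $p_j\le\eta$, with equality on that ball, and $p_j$ vanishes outside the concentric ball of radius $\sqrt2h$. Thus $\sum_j\mu(r_+p_j)\ge ch^{2+\beta}$. Lemma 5.1(ii) gives $\mathbb EW_N\ge ch^{2+\beta}-Ch^4$. $\square$

We close by comparing the values with the regions. For $d>4$, the regions can converge strictly more slowly than the rates in Theorems 4.1 and 4.3, however the points and weights are chosen.

**Proposition 5.3** *Take the consistent reference $u_r(t)=\bar t$, and let $\epsilon_1=\epsilon_2=\frac12g_1(u_1,\mu)$. For large $N$ and every probability measure $\nu$ supported on $N$ points, the Hausdorff distance between $\mathcal U_\nu(\epsilon)$ and $\mathcal U_\mu(\epsilon)$ in the uniform norm is at least $cN^{-2/d}$.*

**Proof:** Choose $2N$ disjoint balls of radius $h$, of order $N^{-1/d}$, in $[0.7,0.8]^d$. At least $N$ of them have $\nu$-measure zero. Cut $u_1$ over these balls by its tangent functions lowered by $h^2/(2d)$, and call the result $v$. Then $g_1(v,\nu)=g_1(u_1,\nu)$. Since $u_1-u_r$ is bounded below by a positive constant on the balls,
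$$\tfrac32\epsilon_1\le g_1(v,\mu)\le g_1(u_1,\mu)-ch^2.$$
So some $u\in\{u_1,v\}$ has $|g_1(u,\mu)-g_1(u,\nu)|\ge ch^2/2$.

If $g_1(u,\nu)\le\epsilon_1$, then $u$ lies in $\mathcal U_\nu(\epsilon)$ and violates the tolerance condition for $\mu$ by at least $\epsilon_1/2$. Otherwise, put $\theta:=\epsilon_1/\min\{g_1(u,\mu),g_1(u,\nu)\}\in[\epsilon_1,1]$. Then $u_r+\theta(u-u_r)$ lies in one region and violates the tolerance condition of the other by at least $\epsilon_1ch^2/2$. The claim follows because $g_1$ is 1-Lipschitz in the uniform norm. $\square$
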